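\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ht}{\widetilde H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\fm}{\mathfrak m}
\newcommand{\oh}{\otimes_h}

\title{On R\'enyi uncertainty relations with quantum side information:\\
uncomputability of the optimal constant for general measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

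\begin{document}
\maketitle

\begin{abstract}
The conditional sandwiched R\'enyi entropies obey an uncertainty relation
$\Ht_\alpha(X|B)+\Ht_\beta(Y|C)\ge q$ for $\frac1\alpha+\frac1\beta=2$, where
$q$ depends on the two measurements but not on the state. We ask how far the
known values of $q$ can be improved. Fix rational orders in
$(\frac12,1)\cup(1,\infty)$, and let the memories $B$ and $C$ have arbitrary
finite dimension. We prove that no algorithm, given two positive
operator-valued measures with rational entries, always produces valid constants
converging to the optimal one. We also prove that the optimal constant is
additive. It follows that every algorithmic bound falls short by an amount
linear in $n$ on $n$ copies of some fixed pair of measurements, and that no
computable memory dimension always suffices to come within one bit of the
optimum. In the limiting case of the min- and max-entropies the optimal constant
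is computable. The von Neumann case is left open.
\end{abstract}

\section{Introduction}

Entropic uncertainty relations limit how well the outcomes of two measurements
can both be predicted. The relation of Maassen and Uffink~\cite{MU} remains true
when the two predictions are made by separate observers who hold quantum
memories. This was shown for the von Neumann entropy in~\cite{BCCRR} and for the
min- and max-entropies in~\cite{TR}, and it is a basic tool of quantum
cryptography~\cite{CBTW}. M\"uller-Lennert, Dupuis, Szehr, Fehr and Tomamichel
placed both results in one family. From the duality of their conditional R\'enyi
entropies and an argument of Coles \emph{et al.}~\cite{CCYZ}, they
obtained~\cite[Thm.~11]{MDSFT}
\begin{equation}\label{eq:ur}
 \Ht_\alpha(X|B)_\rho+\Ht_\beta(Y|C)_\rho\ \ge\ \log\frac1c,
 \qquad \alpha,\beta\in(\tfrac12,1)\cup(1,\infty),\quad
 \frac1\alpha+\frac1\beta=2 .
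\end{equation}
Here $X$ and $Y$ are the outcomes of positive operator-valued measures (POVMs)
$M$ and $N$ on the system $A$ of a state $\rho_{ABC}$, and one may take
$c=\max_{x,y}\|\sqrt{M_x}\sqrt{N_y}\|^2$.

The right-hand side uses only the largest overlap, and it is often far from
optimal. One would like a formula for the best constant, or at least a hierarchy
of bounds that converges to it. We show that no such formula or hierarchy can be
evaluated by an algorithm. Our results, for orders as in~\eqref{eq:ur}, are the
following.

\begin{itemize}
\item \emph{Uncomputability}: For each fixed pair of rational orders, no
algorithm approximates the optimal constant from below for all pairs of POVMs.
\item \emph{Additivity}: The optimal constant is additive under tensor products
of measurements.
\item \emph{Extensive gaps}: For rational orders, every algorithmic bound loses
a positive amount per copy on the tensor powers of some pair of POVMs. Moreover,
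the dimension of the memories needed to come within a fixed distance of the
optimum has no computable bound.
\end{itemize}

The dimension of $A$ is part of the input, and our hard instances are not
projective measurements.

\paragraph*{Related work:}
Coles and Piani~\cite{CP} improved the constant in the von Neumann case and
showed that the improvement can grow logarithmically with the dimension;
see~\cite{CBTW} for other refinements. Without memories, the optimal constant is
a minimum over a compact set and can be computed. In that setting
Schwonnek~\cite{Sch} expressed it through $\ell_p\to\ell_q$ norms and proved
additivity for the Shannon entropy and projective measurements, and Riccardi and
Maccone~\cite{RM} recently gave tight bounds that can be evaluated numerically.
Whether auxiliary quantum systems in entropic optimizations admit dimension
bounds was studied by Beigi and Gohari~\cite{BG}. We are not aware of an earlier
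uncomputability result for an uncertainty relation.

Our source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji,
Natarajan, Vidick, Wright and Yuen~\cite{JNVWY}, in the tracial form used by
Goldbring and Hart~\cite{GH}. The reduction borrows three further ideas. Spins
with random commutation signs are due to Speicher~\cite{Spe} (see
also~\cite{Bia}). The decomposition of a quasi-entropy into quadratic forms
follows Lesniewski and Ruskai~\cite{LR}. Rounding by spectral projections goes
back to Connes~\cite{Con} and was used for nonlocal games by Vidick~\cite{Vid}.
Our additivity proof follows the approach of Devetak, Junge, King and
Ruskai~\cite{DJKR}, who derived additivity of entropic quantities from
multiplicativity of completely bounded norms.

\paragraph*{Outline:}
Section~\ref{sec:def} defines the optimal constant. Section~\ref{sec:results}
states the results and describes the construction. The proofs are collected in
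Section~\ref{sec:proofs}.

\section{The Optimal Constant as a Computational Problem}\label{sec:def}

All systems are finite-dimensional and logarithms are natural. For
$\gamma\in[\frac12,1)\cup(1,\infty)$, following~\cite{MDSFT,WWY}, let
\[
 Q_\gamma(\rho\|\sigma)=\Tr\Big[\big(\sigma^{\frac{1-\gamma}{2\gamma}}\rho\,
 \sigma^{\frac{1-\gamma}{2\gamma}}\big)^\gamma\Big],\qquad
 \Ht_\gamma(X|B)_\rho=\sup_{\sigma_B}\frac{1}{1-\gamma}
 \log Q_\gamma(\rho_{XB}\|\id_X\otimes\sigma_B).
\]
The supremum is over states. For $\gamma>1$ we set $Q_\gamma=\infty$ unless the
support of $\sigma$ contains that of $\rho$. POVMs $M=\{M_x\}$ and $N=\{N_y\}$
on $A$ produce the states $\rho_{XB}=\bigoplus_x\Tr_{AC}[M_x\rho_{ABC}]$ and
$\rho_{YC}=\bigoplus_y\Tr_{AB}[N_y\rho_{ABC}]$.

\begin{defi}[Optimal Constant]
For $\frac1\alpha+\frac1\beta=2$, let
\[
 q_\alpha(M,N):=\inf_{\rho_{ABC}}
 \big\{\Ht_\alpha(X|B)_\rho+\Ht_\beta(Y|C)_\rho\big\},
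\]
where the infimum also runs over all finite dimensions of $B$ and $C$.
\end{defi}

A POVM is \emph{rational} if its matrix entries lie in $\mathbb Q+i\mathbb Q$. A
\emph{bounding algorithm} takes two rational POVMs and prints a finite or
infinite list of rational numbers, each at most $q_\alpha(M,N)$. Its \emph{bound}
$b(M,N)$ is the supremum of that list. Its running time is unrestricted. The
overlap bound is of this kind, and so is any effectively specified hierarchy of
convex relaxations.

More generally, a real function of finite data is \emph{lower semicomputable} if
an algorithm lists rational numbers whose supremum is the value of the function.
Upper bounds converging to $q_\alpha$ are easy to list, by searching through all
states. An uncertainty relation requires lower bounds.

\section{Overview of Results}\label{sec:results}

\subsection{Uncomputability}

\begin{thm}[Uncomputability]\label{thm:main}
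Let $\alpha\in(\frac12,1)\cup(1,\infty)$ be rational. Then $q_\alpha$ is not
lower semicomputable on pairs of rational POVMs. In particular, it is not
computable.
\end{thm}

The proof encodes an optimization over Hermitian unitaries $U_1,\dots,U_n$ of
arbitrary dimension. We use weak measurements which reward $B$ for predicting
observables $O_k$, and $C$ for predicting observables $K_k$ that anticommute
with them. The reward for $B$ is set just above the point where correlations
between $A$ and $B$ begin to pay. The estimate that $B$ makes of $O_k$ then lies
in a double-well potential, so it is close to a small multiple of a Hermitian
unitary $U_k$.

Two features make the minimizers range over exactly the tuples we need. First, a
hidden random sign decides whether $O_k$ and $O_l$ commute or anticommute, so no
relation between $U_k$ and $U_l$ is preferred. Second, a strict inequality
between two monotone metrics forces $U_k$ to almost commute with $\rho_B$. A
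small additional reward then reads out the value of a nonlocal game.

\subsection{Additivity and Extensive Gaps}

\begin{thm}[Additivity]\label{thm:add}
For $\alpha\in(\frac12,1)\cup(1,\infty)$ and POVMs $M_i,N_i$ on systems $A_i$,
\[
 q_\alpha(M_1\otimes M_2,N_1\otimes N_2)=q_\alpha(M_1,N_1)+q_\alpha(M_2,N_2).
\]
\end{thm}

Hence the obstruction in Theorem~\ref{thm:main} is not confined to high
precision.

\begin{cor}\label{cor:gap}
Let $\alpha\in(\frac12,1)\cup(1,\infty)$ be rational.
\begin{enumerate}
\item[(i)] For every bounding algorithm there are rational POVMs $M,N$ and a
number $a>0$ such that
\[
 q_\alpha(M^{\otimes n},N^{\otimes n})-b(M^{\otimes n},N^{\otimes n})\ \ge\ an
 \qquad\text{for all } n\ge1 .
\]
\item[(ii)] No algorithm approximates $q_\alpha$ within a fixed additive
constant on all rational POVMs.
\item[(iii)] For every computable function $d(M,N)$ and every $a>0$ there are
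rational POVMs $M,N$ such that all states with
$\min\{\dim B,\dim C\}\le d(M,N)$ satisfy
$\Ht_\alpha(X|B)+\Ht_\beta(Y|C)>q_\alpha(M,N)+a$.
\end{enumerate}
\end{cor}

\subsection{Limiting Cases}

The conclusion of Theorem~\ref{thm:main} fails at the ends of the range, where
$\Ht_{1/2}=H_{\max}$ and $\Ht_\infty=H_{\min}$.

\begin{prop}\label{prop:end}
The infimum of $H_{\max}(X|B)+H_{\min}(Y|C)$ is unchanged if $C$ is trivial and
$\dim B=\dim A$. It is therefore computable on rational POVMs.
\end{prop}

At $\alpha=\beta=1$ the two metrics mentioned above coincide
(see~\eqref{eq:ratio}), and our proof does not apply. We do not know whether the
optimal constant for the von Neumann entropy is computable.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

By exchanging the two observers we may assume $\alpha<1<\beta$. We fix
\[
 p=\frac{1-\alpha}{\alpha}=\frac{\beta-1}{\beta}\in(0,1),\qquad
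 \theta=1-p=\frac1\beta .
\]
We write $\|\cdot\|_r$ for the Schatten norms, $\|\cdot\|$ for the operator
norm, $\langle a,b\rangle=\Tr[a^\dagger b]$, and $\tr$ for the normalized trace.
Positive constants $c,C$ may change from line to line. They never depend on the
dimensions of the memories.

We use data processing~\cite{FL}, and monotonicity in the order and
duality~\cite[Thms.~7 and~10]{MDSFT}. Duality states that
$\Ht_\alpha(X|B)=-\Ht_\beta(X|B')$ for pure states on $XBB'$. By data processing
we may hand a purifying system to $C$, so pure states suffice in the definition
of $q_\alpha$. We also use Ando's inequality~\cite{Ando} and the
Clarkson--McCarthy inequality~\cite{McC}:
\begin{align}
 \|a^s-b^s\|_{1/s}&\le\|a-b\|_1^s &&(a,b\ge0,\ 0<s\le1),\label{eq:ando}\\
 \big\|\tfrac{a+b}2\big\|_r^r+\big\|\tfrac{a-b}2\big\|_r^r
 &\le\tfrac12\big(\|a\|_r^r+\|b\|_r^r\big) &&(r\ge2).\label{eq:cm}
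\end{align}

An \emph{instance} is a finite list of affine forms
$\ell_j(U)=w_{j0}\,\id+\sum_{k=1}^nw_{jk}U_k$ with integer coefficients. Its
value is
\[
 \val=\sup_{U_1,\dots,U_n}\ \sum_j\tr\big[\ell_j(U)^2\big],
\]
where the supremum is over Hermitian unitaries of any common finite dimension.

\begin{lem}\label{lem:val}
The function $-\val$ is not lower semicomputable.
\end{lem}

\begin{proof}
By~\cite{JNVWY} (see~\cite[Thms.~3.4 and~3.7]{GH}), one can compute from a
Turing machine a finite game, with question distribution $\pi$ and winning
predicate $D$, with the following property. The supremum of
$\sum\pi(x,y)D(x,y,a,b)\tr[P_{xa}P_{yb}]$ over finite-dimensional projective
measurements $\{P_{xa}\}_a$ is $1$ if the machine halts, and at most $\frac12$
otherwise.

For arbitrary Hermitian unitaries $U_{xa}$, put $P_{xa}=(\id+U_{xa})/2$ and
\[
 f(U)=\sum_x\tr\Big[\Big(\sum_aP_{xa}-\id\Big)^2\Big]
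 +\sum_{x,\,a\ne b}\tr[P_{xa}P_{xb}]
 +\sum_{\substack{\pi(x,y)>0\\D(x,y,a,b)=0}}\tr[P_{xa}P_{yb}]\ \ge0 .
\]
Approximate projective measurements are close to exact ones in the normalized
Hilbert--Schmidt norm, uniformly in the dimension~\cite[Lem.~3.5]{KPS}. So
$\inf f=0$ if and only if the machine halts. With $U_0=\id$, the function $4f$
is an integer combination of terms $\tr[U_iU_{i'}]$, and
$\pm2\tr[U_iU_{i'}]=\tr[(U_i\pm U_{i'})^2]-2$. We can thus compute an instance
and an integer $v_0$ with $\val=v_0-8\inf f$. The machine runs forever if and
only if $-\val>-v_0$. This would be semidecidable if $-\val$ were lower
semicomputable.
\end{proof}

\subsection{Weak Measurements}

Let $\gamma\in\{\alpha,\beta\}$ and $r=(1-\gamma)/\gamma\in\{p,-p\}$. For a
state $\omega$ with nonzero eigenvalues $\omega_i$ and a Hermitian operator
$\delta$ on its support, put
\[
 g_\gamma(\omega,\delta)=\sum_{i,j}|\delta_{ij}|^2c_r(\omega_i,\omega_j),\qquad
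 c_r(a,b)=\frac{1+r}{r}\,\frac{a^r-b^r}{a^{1+r}-b^{1+r}},\qquad c_r(a,a)=\frac1a .
\]
Matrix elements are taken in an eigenbasis of $\omega$. This is the metric of
the sandwiched divergence~\cite{TF}. We need expansions whose errors do not
depend on the dimension.

\begin{lem}\label{lem:weak}
Let $|t|\le\frac12$. The following hold with constants depending only on
$\gamma$.
\begin{enumerate}
\item[(a)] If $-\omega\le\delta\le\omega$, then $g_\gamma(\omega,\delta)\le C$
and
\[
 Q_\gamma(\omega+t\delta\|\omega)=1+\gamma t\Tr\delta
 +\tfrac12\gamma(\gamma-1)t^2g_\gamma(\omega,\delta)+O(|t|^3).
\]
\item[(b)] Let $O_1,\dots,O_m$ be Hermitian contractions on $A$ with $O_k=0$ for
$k>m_0$, and let $\vartheta=m_0/m\le\frac12$. Let $X$ be the outcome of the POVM
$\{(\id\pm tO_k)/2m\}_{k,\pm}$. With $\omega=\rho_B$ and
$\delta_k=\Tr_A[O_k\rho_{AB}]$,
\[
 \Ht_\gamma(X|B)_\rho=\log2m-\frac{\gamma t^2}{2m}\sum_kg_\gamma(\omega,\delta_k)
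 +O\big(\vartheta|t|^3+\vartheta^{1+c}\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $\delta=\omega^{1/2}T\omega^{1/2}$ with $\|T\|\le1$, and let
$Y_\sigma=\omega^{1/2}\sigma^{r/2}$. Then
\begin{equation}\label{eq:Y}
 Q_\gamma(\omega+t\delta\|\sigma)
 =\big\|(\id+tT)^{1/2}Y_\sigma\big\|_{2\gamma}^{2\gamma}.
\end{equation}

(a) For complex $|t|<1$, the operator
$\omega^{1/2\gamma}(\id+tT)\omega^{1/2\gamma}$ has positive definite real part
on the support of $\omega$. The trace of its $\gamma$-th power is therefore
holomorphic in $t$. Its eigenvalues are those of $(\id+tT)\omega^{1/\gamma}$, so
Weyl's inequality between eigenvalues and singular values bounds that trace in
modulus by $2^\gamma$. Cauchy's estimates now bound all Taylor coefficients. By
the divided-difference formula for second derivatives, the coefficient of $t^2$
is
\[
 \frac\gamma2\sum_{i,j}(\omega_i\omega_j)^r|\delta_{ij}|^2\,
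 \frac{\omega_i^{-r}-\omega_j^{-r}}{\omega_i^{1+r}-\omega_j^{1+r}}
 =\tfrac12\gamma(\gamma-1)g_\gamma(\omega,\delta).
\]

(b) We have $\Ht_\gamma(X|B)=\log2m+\sup_\sigma\frac1{1-\gamma}\log F(\sigma)$,
where
\[
 F(\sigma)=(1-\vartheta)Q_\gamma(\omega\|\sigma)+\vartheta F_1(\sigma),\qquad
 F_1(\sigma)=\frac1{2m_0}\sum_{k\le m_0,\,\pm}Q_\gamma(\omega\pm t\delta_k\|\sigma).
\]
Let $\sigma$ be optimal. Since
$0\le F_1(\sigma)\le2^\gamma Q_\gamma(\omega\|\sigma)$, comparison with
$F(\omega)$ gives $|Q_\gamma(\omega\|\sigma)-1|\le C\vartheta$. We claim that
$\|Y_\sigma-Y_\omega\|_{2\gamma}\le C\vartheta^c$.

For $\gamma=\alpha$, monotonicity in the order shows that the fidelity of
$\omega$ and $\sigma$ is $1-O(\vartheta)$. So
$\|\sigma-\omega\|_1\le C\sqrt\vartheta$. By H\"older's inequality,
$\|Y_\sigma-Y_\omega\|_{2\alpha}\le\|\sigma^{p/2}-\omega^{p/2}\|_{2/p}$, and
\eqref{eq:ando} gives the claim.

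For $\gamma=\beta$, the operator $\omega^{(1+p)/2}$ has norm one in the dual of
$\|\cdot\|_{2\beta}$. Its pairing with $Y_\omega$ is $1$. Its pairing with
$Y_\sigma$ is $\Tr[\omega^{1+p/2}\sigma^{-p/2}]$, which is at least $1$ by
Jensen's inequality. Hence $\|(Y_\sigma+Y_\omega)/2\|_{2\beta}\ge1$, and
\eqref{eq:cm} gives the claim.

By~\eqref{eq:Y}, $|F_1(\sigma)-F_1(\omega)|\le C\vartheta^c$. The first term of
$F$ is optimized at $\omega$, so $F(\sigma)=F(\omega)+O(\vartheta^{1+c})$. Now
apply (a) and expand the logarithm.
\end{proof}

For a state $\rho=\rho_{AB}$ with eigenvalues $\rho_i$, a Hermitian operator $O$
on $A$ and any operator $K$ on $A$, define
\[
 g(\rho;O)=g_\alpha\big(\rho_B,\Tr_A[O\rho]\big),\qquad
 h(\rho;K)=\sum_{i,j}|(K\otimes\id_B)_{ij}|^2\,\fm(\rho_i,\rho_j),
\]
where
\[
 \fm(a,b)=ab\,c_{-p}(a,b)
 =\frac\theta p\,(ab)^\theta\,\frac{a^p-b^p}{a^\theta-b^\theta},\qquad
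 \fm(a,a)=a,\qquad \fm(a,0)=0 .
\]
If $\rho_{ABC}$ is pure and $K$ is Hermitian, the Schmidt decomposition gives
$h(\rho_{AB};K)=g_\beta(\rho_C,\Tr_{AB}[K\rho_{ABC}])$. Since $\fm$ is
symmetric, $h(\rho;K_1+iK_2)=h(\rho;K_1)+h(\rho;K_2)$ for Hermitian $K_1,K_2$.

Both $g$ and $h$ are nonnegative quadratic forms in their second argument,
bounded by $C$ times its squared norm. Both are also uniformly continuous in
$\rho$ in trace norm, independently of $\dim B$. Indeed, for Hermitian
contractions Lemma~\ref{lem:weak}(a) expresses them, up to constant factors, as
uniform limits of second difference quotients in $t$ of
\[
 \big\|(\rho_B+t\Tr_A[O\rho])^{1/2}\rho_B^{p/2}\big\|_{2\alpha}^{2\alpha}
 \qquad\text{and}\qquad
 \big\|(\id+tK)^{1/2}\rho^{\theta/2}\big\|_{2\beta}^{2\beta}.
\]
These are uniformly continuous in $\rho$ by~\eqref{eq:ando}.

\subsection{From Entropies to Skew Information}

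For a Hermitian unitary $K$ on $A$, let
\[
 I(\rho;K)=\frac{1-\Tr[\rho^\theta K\rho^pK]}{2\theta p}.
\]
This is a multiple of the Wigner--Yanase--Dyson skew information of $\rho_{AB}$.

\begin{prop}\label{prop:reduce}
Suppose that $\alpha$ is rational and $q_\alpha$ is lower semicomputable. Then
$\inf\Phi$ is lower semicomputable for the functionals
\begin{equation}\label{eq:class}
 \Phi(\rho_{AB})=\sum_lb_l\,I(\rho;K_l)-\sum_kg(\rho;O_k).
\end{equation}
Here the infimum is over all $B$ and all states. The data are weights
$b_l\ge0$, Hermitian unitaries $K_l$ and Hermitian operators $O_k$, given by
programs that compute them to any precision.
\end{prop}

\begin{proof}
\emph{Step 1: weak measurements on both sides.} Take rational Hermitian
contractions $O_k$ and $K_l$, with $k,l\le m_0$. Build $M$ from the $O_k$ and
$N$ from the $K_l$ as in Lemma~\ref{lem:weak}(b), with rational $t>0$. Then
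\[
 \frac{2m}{t^2}\big(q_\alpha(M,N)-2\log2m\big)
 =\inf_\rho\Big\{-\alpha\sum_kg(\rho;O_k)-\beta\sum_lh(\rho;K_l)\Big\}
 +O\big(m_0t+m_0\vartheta^c/t^2\big).
\]
The error is made small by choosing first $t$ and then $m$. Its constants depend
only on $\alpha$ and can be built into the algorithm. By rescaling and rational
approximation, the infimum of $-\sum_kg(\rho;O_k)-\sum_lh(\rho;K_l)$ is lower
semicomputable for all computable Hermitian $O_k$ and all computable $K_l$. We
may also add a linear term $-2\Tr[\rho W]$ for any computable Hermitian $W$ on
$A$, because
\[
 h(\rho;t^{-1}\id+tW)=t^{-2}+2\Tr[\rho W]+O(t^2\|W\|^2).
\]

\emph{Step 2: fixing the state of an extra qubit.} We first check that
$\fm(\cdot,1)$ has strictly negative second derivative. Put
$f(y)=\fm(e^y,e^{-y})=\frac\theta p\sinh(py)/\sinh(\theta y)$. The claim is
equivalent to $f''<f$. For $y>0$ we have $p\coth(py)\ge1/y$ and
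$\theta\coth(\theta y)-1/y\le\theta\tanh(\theta y)$. Therefore
\[
 \frac{f''}{f}=p^2-\theta^2
 +2\theta\coth(\theta y)\big(\theta\coth(\theta y)-p\coth(py)\big)
 \le p^2+\theta^2<1 .
\]
The bound extends to all $y$ because $f$ is smooth and even.

Fix a rational $z\in(0,\frac14]$, and let $ua+u'b$ be the tangent plane of the
homogeneous function $\fm$ at $(z,1)$. On the closed quadrant,
$ua+u'b-\fm(a,b)$ is positive off the ray $a=zb$ and vanishes to exactly second
order on that ray. So it is at least $c_z(\sqrt a-\sqrt{zb})^2$ for some
$c_z>0$.

Adjoin a qubit $A'$ to $A$, and let $J=|1\rangle\langle0|$ and
$\tau_z=\operatorname{diag}(1,z)/(1+z)$ on $A'$. For states $\rho$ on $A'AB$ we
obtain
\[
 \Pi(\rho):=u\Tr[\rho JJ^\dagger]+u'\Tr[\rho J^\dagger J]-h(\rho;J)
 \ \ge\ c_z\big\|\rho^{1/2}J-\sqrt z\,J\rho^{1/2}\big\|_2^2 .
\]
We have $\Pi(\tau_z\otimes\rho_{AB})=0$. Conversely, write $\rho^{1/2}$ as a
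$2\times2$ block matrix $(\xi_{ab})$. If $\Pi(\rho)\to0$, then $\xi_{01}\to0$
and $\xi_{11}-\sqrt z\,\xi_{00}\to0$ in Hilbert--Schmidt norm. So the trace
distance from $\rho$ to the set of states $\tau_z\otimes\rho_{AB}$ tends to
zero.

\emph{Step 3: the limit $z\to0$.} Let $\Phi_z$ be the functional on states of
$A'AB$ obtained from~\eqref{eq:class} by replacing
$\Tr[\rho^\theta K_l\rho^pK_l]$ with
$\frac p\theta(1+z)z^{-\theta}h(\rho;J\otimes K_l)$. By Step~1,
$\inf(\Phi_z+w\Pi)$ is lower semicomputable for integers $w\ge0$. The functional
$\Phi_z$ is bounded and uniformly continuous, so Step~2 gives
\[
 \sup_w\ \inf(\Phi_z+w\Pi)=\inf_{\rho_{AB}}\Phi_z(\tau_z\otimes\rho_{AB}).
\]
Hence the right-hand side is lower semicomputable. On these product states, the
replacement changes the kernel $a^\theta b^p$ of $\Tr[\rho^\theta K\rho^pK]$
into
\[
 \frac p\theta z^{-\theta}\fm(za,b)=a^\theta b^p\,\frac{1-y^p}{1-y^\theta},
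 \qquad y=\frac{za}b .
\]
If $y\le\sqrt z$, the last fraction is $1+O(z^{\min\{p,\theta\}/2})$. If
$y>\sqrt z$, then $b<\sqrt z\,a$ and the fraction is at most $C(1+y^p)$, so both
kernels are $O(z^{p/2}a)$. In all cases they differ by at most $Cz^c(a+b)$. Thus
$|\Phi_z(\tau_z\otimes\rho)-\Phi(\rho)|\le Cz^c\sum_lb_l$ for all $\rho$, and
the claim follows as $z\to0$.
\end{proof}

\subsection{The Construction and Proof of Theorem~\ref{thm:main}}

Fix an instance with $n$ variables. From now on constants may depend on it. Let
$A$ consist of one qubit for each $k\le n$, with Pauli operators $\mathsf X_k$
and $\mathsf Z_k$, and one qubit for each pair $k\ne l$, with Pauli
$\mathsf Z$-operator $s_{kl}=s_{lk}$. Put
\[
 K_k=\mathsf X_k,\qquad O_k=\mathsf Z_k\prod_{l<k}\mathsf X_l^{(1-s_{kl})/2},
\]
where the last factors are controlled gates. These are Hermitian unitaries that
commute with all $s_{kl}$. For $k\neq l$ they satisfy
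\[
 O_kO_l=s_{kl}\,O_lO_k,\qquad K_kO_k=-O_kK_k,\qquad K_kO_l=O_lK_k .
\]
A product of $O$'s and $s$'s containing some $O_k$ an odd number of times is
traceless, as conjugation by $K_k$ shows. Also $\tr s_{kl}=0$. Hence, for fixed
$k$,
\begin{equation}\label{eq:orth}
 \text{the operators}\quad\id,\quad O_kO_l,\quad O_lO_k\quad(l\ne k)\quad
 \text{are orthonormal with respect to } \tr .
\end{equation}

Let $\mu$ be the probability measure on $(0,1)$ with density proportional to
$\lambda^p(1-\lambda)^\theta$. Let $v=\int(2\lambda-1)^2d\mu>0$ and
$e_0=-vn(n+1)/2$. For $0<\eps\le\frac1{4n}$ and $0<\nu\le1$, define
\begin{align*}
 \Phi_{\eps,\nu}(\rho)={}&\sum_k\Big[I(\rho;K_k)
 -\big(1+(n+1)v\eps^2\big)\,g(\rho;O_k)\Big]+\eps^3\sum_PI(\rho;P)\\
 &-\nu\eps^2\sum_jg\Big(\rho;\ \eps w_{j0}\,\id+\sum_kw_{jk}O_k\Big),
\end{align*}
where $P$ runs over all tensor products of Pauli operators on $A$. This
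functional is of the form~\eqref{eq:class}. The first sum creates the double
wells, the second hides the signs $s_{kl}$ from $B$, and the third reads out the
value.

\begin{prop}\label{prop:upper}
We have $\eps^{-4}\inf\Phi_{\eps,\nu}\le e_0-\nu\,\val+C_0\eps$, with a constant
$C_0$ that can be computed from the instance.
\end{prop}

\begin{prop}\label{prop:lower}
For all sufficiently small $\nu$, we have
$\liminf_{\eps\to0}\eps^{-4}\inf\Phi_{\eps,\nu}\ge e_0-\nu\,\val-C\nu^{4/3}$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two propositions give
\[
 -\val=\sup_{\eps,\nu}\ \frac{\eps^{-4}\inf\Phi_{\eps,\nu}-e_0-C_0\eps}{\nu},
\]
where $\eps$ and $\nu$ run over the rational numbers in their ranges. If
$q_\alpha$ were lower semicomputable, then by Proposition~\ref{prop:reduce} so
would be $-\val$. This contradicts Lemma~\ref{lem:val}.
\end{proof}

Note that no effective rate is needed in Proposition~\ref{prop:lower}.

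\subsection{A Variational Formula and Proof of Proposition~\ref{prop:upper}}

The usual integral representation of $x\mapsto x^\theta$ gives, after
subtracting the tangent at $x=1$,
\begin{equation}\label{eq:int}
 \theta a+pb-a^\theta b^p
 =\frac{\theta p}2\int\frac{(a-b)^2}{\lambda a+(1-\lambda)b}\,d\mu(\lambda).
\end{equation}
For a Hermitian unitary $K$, put $\rho'=K\rho K$, $\Delta=(\rho-\rho')/2$ and
$\cJ(H)=\lambda\rho H+(1-\lambda)H\rho'$. Expanding in the eigenbases of $\rho$
and $\rho'$, we find that $\Delta$ lies in the range of $\cJ$ and that
\begin{equation}\label{eq:var}
 I(\rho;K)=\int\langle\Delta,\cJ^{-1}\Delta\rangle\,d\mu,\qquad
 \langle\Delta,\cJ^{-1}\Delta\rangle
 =\max_H\big\{2\Re\langle H,\Delta\rangle-\langle H,\cJ H\rangle\big\}.
\end{equation}
The choice $H=\|\Delta\|_1\sgn\Delta$ shows that
$I(\rho;K)\ge\|\Delta\|_1^2$.

Write $\omega=\rho_B$ and restrict $B$ to the support of $\omega$. Let
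$\delta_k=\Tr_A[O_k\rho]$, and define $\Lambda_k=\Lambda_k(\lambda)$ by
\[
 \lambda\,\omega\Lambda_k+(1-\lambda)\,\Lambda_k\omega=\delta_k .
\]
Let $\Delta_k$ and $\cJ_k$ correspond to $K=K_k$. For this $K$ we have
$\Tr_A\rho'=\omega$ and $\Tr_A[O_k\rho']=-\delta_k$. So the choice
$H=O_k\otimes\Lambda_k$ in~\eqref{eq:var} has the value
$\langle\Lambda_k,\delta_k\rangle$. With the residual
$\Xi_k=\Delta_k-\cJ_k(O_k\otimes\Lambda_k)$, we obtain
\begin{align}
 I(\rho;K_k)&=\int\big(\langle\Lambda_k,\delta_k\rangle+D_k(\lambda)\big)\,d\mu,
 \label{eq:split}\\
 D_k(\lambda)&:=\langle\Xi_k,\cJ_k^{-1}\Xi_k\rangle
 =\max_H\big\{2\Re\langle H,\Xi_k\rangle-\langle H,\cJ_kH\rangle\big\}\ge0 .
 \label{eq:D}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $U_1,\dots,U_n$ be Hermitian unitaries on $B=\mathbb C^d$. Put
$W_k=O_k\otimes U_k$, $W=\sum_kW_k$, $d'=\dim AB$, and
\[
 \rho=\frac1{d'}\Big(\id+\eps W+\frac{\eps^2}2\sum_{k\ne l}W_kW_l\Big).
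\]
Then $\|d'\rho-\id\|\le2n\eps\le\frac12$, so $\rho$ is a state. We have
$\omega=\id/d$, $\delta_k=\eps U_k/d$ and $\Lambda_k=\eps U_k$. Hence
$\langle\Lambda_k,\delta_k\rangle=g(\rho;O_k)=\eps^2$, and the $j$-th term of
the last sum in $\Phi_{\eps,\nu}$ is $\eps^2\tr[\ell_j(U)^2]$. Also
$I(\rho;P)=O(\eps^2)$ by~\eqref{eq:var}. Direct multiplication gives
\[
 d'\,\Xi_k=-(2\lambda-1)\,\eps^2\Big(\id+\frac12\sum_{l\ne k}[W_l,W_k]\Big)
 +O(\eps^3),
\]
and $d'\cJ_k$ is within $2n\eps$ of the identity map. By~\eqref{eq:orth},
$D_k=(2\lambda-1)^2\eps^4\frac{n+1}2+O(\eps^5)$. Altogether,
\[
 \eps^{-4}\Phi_{\eps,\nu}(\rho)
 =\tfrac12vn(n+1)-vn(n+1)-\nu\sum_j\tr[\ell_j(U)^2]+O(\eps).
\]
The implied constants are bounded by explicit polynomials in $n$ and $\dim A$,
uniformly in $\lambda$, $d$ and $U$. It remains to optimize over $U$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

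Let $\eta=\omega^{1/2}$ and $\|Z\|_\omega=\|Z\eta\|_2+\|\eta Z\|_2$. Let
$L_k=\Lambda_k(\frac12)$, which is Hermitian, and put
\[
 \kappa_k=\|[L_k,\eta]\|_2,\qquad \xi_k=\|L_k^2\eta\|_2 .
\]
We have
$\Lambda_k=\int_0^\infty e^{-\lambda\omega s}\delta_k\,e^{-(1-\lambda)\omega s}ds$
and $-\omega\le\delta_k\le\omega$. The Cauchy--Schwarz inequality gives the
first two of the following bounds:
\begin{equation}\label{eq:Lam}
 \|\Lambda_k\|\le\frac1{2\sqrt{\lambda(1-\lambda)}},\qquad\|L_k\|\le1,\qquad
 \|\Lambda_k-L_k\|_\omega\le C_\lambda\kappa_k .
\end{equation}
The third follows from
$(\Lambda_k-L_k)_{ij}=(L_k)_{ij}(\frac12-\lambda)(\omega_i-\omega_j)/
(\lambda\omega_i+(1-\lambda)\omega_j)$. The constant $C_\lambda$ is bounded on
compact subsets of $(0,1)$.

The next lemma is where $\alpha\ne1$ is essential.

\begin{lem}\label{lem:metric}
For every state $\rho$ and every Hermitian $L$ on $B$,
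\begin{align}
 &\big|g_\alpha\big(\omega,\tfrac12(L\omega+\omega L)\big)-\|L\eta\|_2^2\big|
 \le C\|[L,\eta]\|_2^2,\label{eq:m1}\\
 &I(\rho;K_k)-g(\rho;O_k)\ \ge\ \int D_k\,d\mu+c\,\kappa_k^2
 \ \ge\ c'\,(\xi_k^2+\kappa_k^2),\label{eq:m2}
\end{align}
where $c,c'>0$.
\end{lem}

\begin{proof}
Write $a/b=e^{2y}$. Then $(\sqrt a-\sqrt b)^2$ is comparable to
$(a+b)\min\{1,y^2\}$. The function $\frac{a+b}2c_p(a,b)$ is smooth and even in
$y$, equals $1$ at $y=0$, and is bounded above and away from zero. This
gives~\eqref{eq:m1}.

Symmetrizing~\eqref{eq:int} in $a$ and $b$ shows that
\[
 \int\langle\Lambda_k,\delta_k\rangle\,d\mu
 =\sum_{i,j}|(\delta_k)_{ij}|^2\,\hat c(\omega_i,\omega_j),\qquad
 \hat c(a,b)=\frac{(a^\theta-b^\theta)(a^p-b^p)}{\theta p\,(a-b)^2}.
\]
We compare this kernel with $c_p$:
\begin{equation}\label{eq:ratio}
 \frac{\hat c(a,b)}{c_p(a,b)}
 =\frac{\sinh((1-p)y)\sinh((1+p)y)}{(1-p^2)\sinh^2y}
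 =\frac1{1-p^2}\Big(1-\frac{\sinh^2(py)}{\sinh^2y}\Big)\ \ge\ 1+c\min\{1,y^2\}.
\end{equation}
The inequality holds because $\sinh(py)/\sinh y$ is strictly decreasing in
$|y|$ and equals $p-p(1-p^2)y^2/6+O(y^4)$ near zero. Together
with~\eqref{eq:split}, this proves the first inequality in~\eqref{eq:m2}.

For Hermitian $G$ on $B$, the definition of $\Xi_k$ gives
\begin{equation}\label{eq:t1}
 \langle-\id\otimes G,\Xi_k\rangle
 =\lambda\Tr[\delta_k\Lambda_kG]-(1-\lambda)\Tr[\delta_kG\Lambda_k].
\end{equation}
Take $G=L_k^2$ and $\lambda\in[\frac23,\frac34]$. With $L_k$ in place of
$\Lambda_k$, both traces equal $\xi_k^2$. For $Z=\Lambda_k-L_k$, the error in
the first trace is
\[
 \tfrac12\Tr[(L_k^3\eta)(\eta Z)]+\tfrac12\Tr[(\eta L_kZ)(L_k^2\eta)].
\]
This is $O(\xi_k\kappa_k)$ by~\eqref{eq:Lam}, since
$\|\eta L_kZ\|_2\le\|\eta Z\|_2+\kappa_k\|Z\|$. The second trace is treated in
the same way. Choosing $H=-\frac13\,\id\otimes L_k^2$ in~\eqref{eq:D} yields
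$D_k\ge\xi_k^2/9-C\xi_k\kappa_k$. Hence
$\int D_k\,d\mu\ge c\,\xi_k^2-C\kappa_k^2$. A suitable average of this bound and
$\int D_k\,d\mu\ge0$ proves the second inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $\nu$. Consider any sequence $\eps\to0$ and states $\rho=\rho(\eps)$ with
$\Phi_{\eps,\nu}(\rho)\le0$. By Proposition~\ref{prop:upper}, it suffices to
bound $\eps^{-4}\Phi_{\eps,\nu}(\rho)$ from below along such sequences. All
asymptotic notation refers to the sequence.

\emph{Step 1: a priori bounds.} By Lemma~\ref{lem:metric} and
$\|L_k\eta\|_2^2\le\xi_k$,
\[
 0\ \ge\ c\sum_k(\xi_k^2+\kappa_k^2)+\eps^3\sum_PI(\rho;P)
 -C\eps^2\Big(\eps^2+\sum_k(\xi_k+\kappa_k^2)\Big).
\]
Therefore $\xi_k,\kappa_k=O(\eps^2)$ and $I(\rho;P)=O(\eps)$. The last bound
gives $\|\rho-P\rho P\|_1\to0$, and we can average this over $P$. With
$T_k=L_k/\eps$ and the fully mixed state $\pi_A$, we have shown that
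\begin{equation}\label{eq:apriori}
 \Tr[\omega T_k^4]=O(1),\qquad\|[T_k,\eta]\|_2=O(\eps),\qquad
 \|\rho-\pi_A\otimes\omega\|_1\to0 .
\end{equation}
Expanding in an eigenbasis of $T_k$ shows that
$\|[f(T_k),\eta]\|_2=O(\eps)$ for every fixed Lipschitz function $f$.

Fix $\lambda\in(0,1)$ for Steps 2 and 3. Let $\cN$ be the set of sequences $Z$
of operators on $B$ with $\|Z\|=O(1)$ and $\|Z\|_\omega=O(\eps)$. It contains
$L_k$ and $\Lambda_k$. By the commutator bound, it is closed under left and
right multiplication by $f(T_k)$ for bounded Lipschitz $f$. Let
$\varphi_R(t)=\max\{-R,\min\{t,R\}\}$.

\emph{Step 2: the signs are hidden.} Let $k\ne l$ and $s=s_{kl}$. Put
$\omega^s=\Tr_A[s\rho]$ and $\delta_l^s=\Tr_A[sO_l\rho]$. We claim that
\begin{equation}\label{eq:hidden}
 \Tr[\delta_l^sZ]=o(\eps^2)+O\big(\eps\sqrt{D_l}\big)\qquad\text{for }Z\in\cN .
\end{equation}
For $H=sO_l\otimes Z^\dagger$ we have $\langle H,\cJ_lH\rangle\le\|Z\|_\omega^2$
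and
\[
 \langle H,\Xi_l\rangle=\Tr[\delta_l^sZ]-\lambda\Tr[\omega^s\Lambda_lZ]
 -(1-\lambda)\Tr[\omega^sZ\Lambda_l].
\]
By~\eqref{eq:D}, the left-hand side has modulus at most
$\sqrt{D_l}\,\|Z\|_\omega$. It remains to show that the last two traces are
$o(\eps^2)$. We treat the first; the second is analogous.

For fixed $R$, write $\Lambda_l=\eps\varphi_R(T_l)+Z'$. By~\eqref{eq:Lam} and
the fourth moment bound in~\eqref{eq:apriori},
$\|Z'\|_\omega\le C\eps/R+O(\eps^2)$. Since $-\omega\le\omega^s\le\omega$,
\[
 |\Tr[\omega^sZ'Z]|\le\|\eta Z'\|_2\,\|Z\eta\|_2\le C\eps^2/R+O(\eps^3).
\]
For the other part, write $\omega^s=\frac12(S\omega+\omega S)$. As
in~\eqref{eq:Lam}, $\|S\|\le1$. So
$\|S\eta\|_2^2=\Tr[S\omega^s]\le\|\omega^s\|_1$, which tends to zero
by~\eqref{eq:apriori}. Since $\varphi_R(T_l)Z\in\cN$,
\[
 \eps\,|\Tr[\omega^s\varphi_R(T_l)Z]|
 \le\eps\,\|S\eta\|_2\,\|\varphi_R(T_l)Z\|_\omega=o(\eps^2).
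\]
As $R$ is arbitrary, \eqref{eq:hidden} follows.

\emph{Step 3: the fourth-order term.} Now take $R=\sqrt{n+1}$. Put
$\phi_k=\varphi_R(T_k)$ and $\Theta_k=T_k\phi_k$. Both are Lipschitz functions
of $T_k$, and $\Theta_k\ge\phi_k^2$. Hence the bounded sequences
\[
 G_{kl}=\Tr[\Theta_k\eta\Theta_l\eta],\qquad
 F_{kl}=\Tr[\phi_k^2\eta\phi_l^2\eta]
\]
satisfy $G_{kl}\ge F_{kl}\ge0$. For $k\ne l$, let
$H_{kl}=O_kO_l\otimes\phi_k\phi_l-O_lO_k\otimes\phi_l\phi_k$. This operator is
anti-Hermitian, so $\Re\langle H_{kl},\Delta_k\rangle=0$. It anticommutes with
$K_k$, and $O_kO_lO_k=s_{kl}O_l$. These facts give
\begin{equation}\label{eq:t2}
\begin{split}
 \Re\langle H_{kl},\Xi_k\rangle=\Re\Big\{&\lambda\Tr[\delta_l\Lambda_k\phi_k\phi_l]
 -(1-\lambda)\Tr[\delta_l\phi_l\phi_k\Lambda_k]\\
 &+\Tr\big[\delta_l^s\big((1-\lambda)\phi_k\phi_l\Lambda_k
 -\lambda\Lambda_k\phi_l\phi_k\big)\big]\Big\}.
\end{split}
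\end{equation}
The last trace is controlled by~\eqref{eq:hidden}. For the other two, note that
$\delta_l$ differs from $L_l\omega$ and from $\omega L_l$ by
$\pm\frac12[\omega,L_l]$, and that
$|\Tr[[\omega,L_l]Z]|\le\kappa_l\|Z\|_\omega=O(\eps^3)$ for $Z\in\cN$. Using
also~\eqref{eq:Lam}, we get
\begin{align*}
 \Tr[\delta_l\Lambda_k\phi_k\phi_l]
 &=\Tr[(L_l\eta)(\eta L_k)\phi_k\phi_l]+O(\eps^3)
 =\eps^2\Tr[\Theta_l\eta\eta\Theta_k]+O(\eps^3),\\
 \Tr[\delta_l\phi_l\phi_k\Lambda_k]
 &=\Tr[(\eta L_l)\phi_l\phi_k(L_k\eta)]+O(\eps^3)
 =\eps^2\Tr[\eta\Theta_l\Theta_k\eta]+O(\eps^3).
\end{align*}
Both equal $\eps^2G_{kl}+O(\eps^3)$. The same computation applies when $l=k$,
and then evaluates~\eqref{eq:t1} at $G=\phi_k^2$. Thus
$H_k=-\id\otimes\phi_k^2+\frac12\sum_{l\ne k}H_{kl}$ satisfies
\[
 \Re\langle H_k,\Xi_k\rangle
 =(2\lambda-1)\eps^2\Big(G_{kk}+\frac12\sum_{l\ne k}G_{kl}\Big)
 +o(\eps^2)+O\Big(\eps\sum_l\sqrt{D_l}\Big).
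\]
Since $\|H_k\|=O(1)$, we may replace $\rho$ and $\rho'$ by $\pi_A\otimes\omega$
in $\langle H_k,\cJ_kH_k\rangle$ at a cost of $o(1)$. Then~\eqref{eq:orth} and
$\|[\phi_l,\eta]\|_2\to0$ give
\[
 \langle H_k,\cJ_kH_k\rangle=F_{kk}+\frac12\sum_{l\ne k}F_{kl}+o(1).
\]
Insert $H=(2\lambda-1)\eps^2H_k$ into~\eqref{eq:D} and sum over $k$. Using
$G_{kl}\ge F_{kl}$ and $\eps^3\sqrt{D_l}\le\eps D_l+\eps^5$, we obtain
\begin{equation}\label{eq:Gamma}
 \eps^{-4}\sum_kD_k(\lambda)\ge(2\lambda-1)^2\,\Gamma-o(1),\qquad
 \Gamma=\sum_k\Big(2G_{kk}-\frac32F_{kk}\Big)+\frac12\sum_{k,l}F_{kl}.
\end{equation}

\emph{Step 4: the double well.} The sequence $\Gamma$ is bounded and does not
depend on $\lambda$. By Fatou's lemma, \eqref{eq:Gamma} implies
$\eps^{-4}\sum_k\int D_k\,d\mu\ge v\Gamma-o(1)$. For
$\Sigma=\sum_k\phi_k^2$, the inequality
$\Tr[(\Sigma-n)\eta(\Sigma-n)\eta]\ge0$ reads
$\sum_{k,l}F_{kl}\ge2n\Tr[\omega\Sigma]-n^2$. Moreover
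$G_{kk}=\Tr[\omega\Theta_k^2]+o(1)$ and $F_{kk}=\Tr[\omega\phi_k^4]+o(1)$. We
combine these facts with Lemma~\ref{lem:metric} and drop the nonnegative terms
$I(\rho;P)$. This gives
\begin{equation}\label{eq:well}
 \eps^{-4}\Phi_{\eps,\nu}(\rho)\ \ge\ e_0+v\sum_k\Tr[\omega V(T_k)]
 -\nu\sum_j\|\ell_j(T)\eta\|_2^2-o(1),
\end{equation}
where
\[
 V(t)=2t^2\varphi_R(t)^2-\tfrac32\varphi_R(t)^4+n\varphi_R(t)^2-(n+1)t^2+\tfrac12 .
\]
For $|t|\le R$ we have $V(t)=\frac12(t^2-1)^2$, and for $|t|\ge R$ we have
$V(t)=V(R)+(n+1)(t^2-R^2)$. So $V(t)\ge\frac12(|t|-1)^2$ for all $t$. Let
$U_k=\sgn T_k$, with $\sgn0=1$, and let
$\zeta^2=\sum_k\|(T_k-U_k)\eta\|_2^2$. Then
$\sum_k\Tr[\omega V(T_k)]\ge\zeta^2/2$ and $\|[U_k,\eta]\|_2\le2\zeta+o(1)$.

\emph{Step 5: rounding to a trace.} Let $\chi_t$ be the spectral projection of
$\omega$ for $(t,\infty)$, so that $\int_0^\infty\chi_t\,dt=\omega$. Let
$U_k^t=\sgn(\chi_tU_k\chi_t)$, a Hermitian unitary on the range of $\chi_t$,
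extended by zero. Then
\[
 \|U_k\chi_t-U_k^t\|_2^2=2\Tr\big[\chi_t-|\chi_tU_k\chi_t|\big]
 \le2\Tr\big[\chi_t-(\chi_tU_k\chi_t)^2\big]=\|[U_k,\chi_t]\|_2^2 .
\]
By the Cauchy--Schwarz inequality,
\[
 \int_0^\infty\|[U_k,\chi_t]\|_2^2\,dt
 =\sum_{i,j}|(U_k)_{ij}|^2|\omega_i-\omega_j|\le2\|[U_k,\eta]\|_2 .
\]
On the range of $\chi_t$ we have $\sum_j\|\ell_j(U^t)\|_2^2\le\val\cdot\Tr\chi_t$.
Also $\|\ell_j(U)\eta\|_2^2=\int\|\ell_j(U)\chi_t\|_2^2\,dt$ and
$\int\Tr\chi_t\,dt=1$. The triangle inequality now yields
\[
 \Big(\sum_j\|\ell_j(T)\eta\|_2^2\Big)^{1/2}
 \le\sqrt{\val}+C\big(\sqrt\zeta+\zeta\big)+o(1),
\]
with $C$ independent of $\nu$. We insert this into~\eqref{eq:well} and use
$\zeta=O(1)$ to find
\[
 \eps^{-4}\Phi_{\eps,\nu}(\rho)\ \ge\ e_0-\nu\,\val+\frac v2\zeta^2
 -C\nu\big(\sqrt\zeta+\zeta^2\big)-o(1).
\]
For small $\nu$, the terms containing $\zeta$ sum to at least $-C\nu^{4/3}$,
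whatever the value of $\zeta\ge0$.
\end{proof}

\subsection{Additivity}

We use the following facts about operator spaces~\cite{Pis,PisOH}. For a Hilbert
space $H$, let $H_c$ and $H_r$ be its column and row spaces, and let
$H_\theta=(H_c,H_r)_\theta$ be their complex interpolation space.

\begin{itemize}
\item The Haagerup tensor product $\oh$ is associative, preserves complete
isometries, and satisfies $\|u\otimes u'\|_{cb}\le\|u\|_{cb}\|u'\|_{cb}$.
\item $H_r\oh H'_r=(H\otimes H')_r$ and
$H_\theta\oh H'_\theta=(H\otimes H')_\theta$.
\item For every operator space $\cV$, the product $\cV\oh H_r$ is the minimal
tensor product. So the flip $H_r\oh\cV\to\cV\oh H_r$ is a complete contraction.
\item View $\psi\in C\otimes Y\otimes B$ as a $\dim C\times\dim B$ matrix with
entries in $Y_\theta$. Its squared matrix norm is
$\sup\langle\psi|\sigma^\theta\otimes\id_Y\otimes\tau^p|\psi\rangle$, taken over
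states $\sigma$ on $C$ and $\tau$ on $B$; see~\cite[Thm.~8.4]{PisOH}
or~\cite[Lem.~3.2]{Xu}.
\end{itemize}

Write $\|\psi\|_{[\cV]}$ for the norm of $C_r\oh\cV\oh B_r$. By the definition
of $\oh$,
\begin{equation}\label{eq:haag}
 \|\psi\|_{[\cV]}=\inf_{\psi=az}\|a\|_2\,\|z\|_{M(\cV)}
 =\inf_{\sigma>0,\ \Tr\sigma=1}\big\|\sigma^{-1/2}\psi\big\|_{M(\cV)},
\end{equation}
where $a$ is a scalar matrix and $M(\cV)$ denotes matrices over $\cV$.

\begin{lem}\label{lem:os}
(a) For a unit vector $\psi\in C\otimes Y\otimes B$, we have
$\|\psi\|_{[Y_\theta]}^2=\exp(-p\Ht_\beta(Y|C)_\psi)$.

(b) For a linear map $u:\cV\to\cV'$, we have
$\|u\|_{cb}=\sup\|u\psi\|_{[\cV']}/\|\psi\|_{[\cV]}$, where the supremum is over
all $B$, $C$ and $\psi\neq0$.
\end{lem}

\begin{proof}
(a) We may assume that the marginals on $B$ and $C$ have full rank. Put
\[
 \Psi_\sigma(\sigma',\tau)
 =\langle\psi|\sigma^{-1/2}\sigma'^{\,\theta}\sigma^{-1/2}
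 \otimes\id_Y\otimes\tau^p|\psi\rangle .
\]
Then $\|\psi\|^2_{[Y_\theta]}=\inf_\sigma\sup_{\sigma',\tau}\Psi_\sigma(\sigma',\tau)$.
By H\"older duality, as in the proof of~\cite[Thm.~10]{MDSFT},
$\exp(-p\Ht_\beta(Y|C))=\inf_\sigma\sup_\tau\Psi_\sigma(\sigma,\tau)$. This gives
one inequality.

For the other, let $\sigma>0$ attain the second infimum. The corresponding
maximizer $\tau$ is unique and positive definite. By the envelope theorem,
$\sigma$ is a stationary point, among states, of the convex function
$\tilde\sigma\mapsto\Tr[\tilde\sigma^{-p}\Omega]$, where
$\Omega=\Tr_{YB}[\tau^p|\psi\rangle\langle\psi|]$. Hence
$\Omega\propto\sigma^{1+p}$. It follows that
$\Psi_\sigma(\sigma',\tau)\propto\Tr[\sigma'^{\,\theta}\sigma^p]$, which is
maximal at $\sigma'=\sigma$. So $(\sigma,\tau)$ is a stationary point of
$\Psi_\sigma$. By Lieb's theorem~\cite{Lieb}, $\Psi_\sigma$ is jointly concave,
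and this point is a global maximum.

(b) By~\eqref{eq:haag}, it suffices to show that
$\|z\|_{M(\cV')}\le\sup_{\|a\|_2\le1}\|az\|_{[\cV']}$ for all matrices $z$.
Represent $\cV'$ on a Hilbert space, and let $\xi=(\xi_i)$ and $\zeta$ be unit
vectors. Write $\xi_i=\sum_j\bar a_{ji}e_j$ with orthonormal $e_j$, so that
$\|a\|_2=1$. If $az=a'z'$, then
$\langle\xi,z\zeta\rangle=\langle\xi',z'\zeta\rangle$ with
$\xi'_i=\sum_j\bar a'_{ji}e_j$. Thus
$|\langle\xi,z\zeta\rangle|\le\|a'\|_2\|z'\|$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Let $V_M=\sum_x|x\rangle_X\otimes(|x\rangle\otimes\sqrt{M_x})_{\hat X}$ be the
isometry from $A$ to $X\hat X$ that implements $M$, and define $V_N$ in the same
way. Let $A^M$ and $A_N$ denote $A$ with the operator space structures induced by
\[
 V_M:A\to\hat X_r\oh X_\theta\qquad\text{and}\qquad V_N:A\to Y_\theta\oh\hat Y_r .
\]
For a pure state $\psi$ on $ABC$, duality gives
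$\Ht_\alpha(X|B)=-\Ht_\beta(X|C\hat X)$. So by Lemma~\ref{lem:os}(a),
\[
 \|\psi\|^2_{[A^M]}=e^{p\Ht_\alpha(X|B)},\qquad
 \|\psi\|^2_{[A_N]}=e^{-p\Ht_\beta(Y|C)} .
\]
Lemma~\ref{lem:os}(b) now shows that
$e^{-pq_\alpha(M,N)/2}=\|\id:A^M\to A_N\|_{cb}$.

For the product measurements, we factor this identity map through the images of
$A_1\otimes A_2$ in four Haagerup products. Hatted systems carry the index $r$
and the others carry the index $\theta$:
\[
 \hat X_2\,(\hat X_1X_1)\,X_2\ \longrightarrow\
 \hat X_2\,(Y_1\hat Y_1)\,X_2\ \longrightarrow\
 Y_1\,(\hat X_2X_2)\,\hat Y_1\ \longrightarrow\
 Y_1\,(Y_2\hat Y_2)\,\hat Y_1 .
\]
The first and last maps have completely bounded norms at most
$e^{-pq_\alpha(M_1,N_1)/2}$ and $e^{-pq_\alpha(M_2,N_2)/2}$. The middle map
consists of two flips, each moving a row space to the right, so it is a complete
contraction. This proves that $q_\alpha$ is superadditive.

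For the reverse inequality, use product states. Both entropies are superadditive
on product states, by choosing a product $\sigma$, and duality then shows that
they are additive.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
(i) By Theorem~\ref{thm:add}, the lower semicomputable function
$\sup_nb(M^{\otimes n},N^{\otimes n})/n$ is at most $q_\alpha(M,N)$. By
Theorem~\ref{thm:main}, it is strictly smaller for some pair $M,N$.

(ii) Subtracting the error from such an approximation would give a bounding
algorithm with a bounded gap, contrary to (i).

(iii) If one memory has dimension at most $d$, data processing allows us to
replace the other by a purifying system of dimension at most $d\dim A$. For
rational orders and bounded dimensions, the exponential of the infimum is
definable in the first-order theory of the real numbers. It is therefore
computable by Tarski's decision procedure. If this infimum were always within
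$a$ of $q_\alpha$, we would contradict (ii).
\end{proof}

\subsection{The Min- and Max-Entropies}

\begin{proof}[Proof of Proposition~\ref{prop:end}]
The quantity $e^{-H_{\min}(Y|C)}$ is the optimal probability of guessing $Y$
from $C$~\cite{KRS}. Perform an optimal guessing measurement on $C$. Let the
guess $z$ have probability $p_z$ and leave the state $\rho^z_{AB}$. Then
\[
 e^{-H_{\min}(Y|C)_\rho}=\sum_zp_z\Tr[N_z\rho_A^z]
 \le\sum_zp_z\,e^{-H_{\min}(Y)_{\rho^z}} .
\]
Now hand $z$ to $B$. Data processing and the formula for classical
conditioning~\cite[Prop.~9]{MDSFT} give
\[
 e^{H_{\max}(X|B)_\rho}\ge\sum_zp_z\,e^{H_{\max}(X|B)_{\rho^z}} .
\]
Dividing the two bounds shows that some $\rho^z$, with $C$ trivial, does at
least as well as $\rho$. Finally, replace $B$ by a purification of $A$.
Computability follows as in the proof of Corollary~\ref{cor:gap}(iii).
\end{proof}

\end{document}
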